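# One nonconvex constraint can force min{k, m} conjugate variables in Farkas-type results for composed functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Hodrea and Wanka certify that a composed convex inequality $f(F_1,\dots,F_k)\ge0$ follows from $m$ convex constraints by means of multipliers and a conjugate variable $p$ of the same dimension as the primal variable. We ask what remains when one constraint function is not convex. We allow conjugates with respect to any coupling $p^T\varphi(z)$, $p\in\mathbb R^n$, where $\varphi$ may depend on the inner functions and the constraints, but not on $f$. If strong Lagrange duality holds for every $f$, then $n=\min\{k,m\}$ is easily seen to suffice. For all $k,m\ge3$ we construct a polynomial system on the unit ball of $\mathbb R^3$ for which no smaller $n$ suffices. It satisfies Slater's condition and strong Lagrange duality, and its only nonconvex function is $-t-\kappa t^2$, with $\kappa>0$ arbitrarily small. For the corresponding class of systems in two variables, $n=7$ always suffices.

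**Key Words.** Farkas-type results, composed functions, Fenchel-Lagrange duality, generalized conjugates, lower bounds

**AMS subject classification.** 49N15, 90C26, 90C46

## 1 Introduction

Lagrange multipliers often exist for problems whose data are not convex. It is therefore natural to ask whether the more detailed certificates of conjugate duality survive as well, at least after linear functions are replaced by a somewhat larger space.

The certificate studied here is due to Boţ, Hodrea and Wanka [4, Theorem 4.1], who built on [6]. Let $X\subseteq\mathbb R^d$ be convex, let $F=(F_1,\dots,F_k)^T$ and $G=(G_1,\dots,G_m)^T$ have convex components, and let $f$ be convex and increasing. Under a Slater-type condition, the implication
$$z\in X,\ G(z)\leqq0\ \Rightarrow\ f(F(z))\ge0$$
holds exactly when there are $\alpha\geqq0$, $\beta\geqq0$ and $p\in\mathbb R^d$ with
$$f^*(\beta)+(\beta^TF)^*(p)+(\alpha^TG)_X^*(-p)\le0 .$$
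The inner functions and the constraints interact only through the $d$ coordinates of $p$, however large $k$ and $m$ are.

The hypotheses of such results have been relaxed in several ways. Conjugate duality holds for nearly convex and almost convex data [3], [5]. The conjugate calculus of compositions has been developed under weaker monotonicity [7] and without cone-convexity of the inner map [14]. For general nonconvex data the Fenchel-Lagrange dual can be strictly weaker than the Lagrange dual [15]. Abstract convexity offers a remedy, namely conjugation with respect to other elementary functions, for instance quadratic ones (see [13], and [2] for composed problems). We are not aware of an earlier lower bound on the dimension of the space of elementary functions that the above certificate requires.

This paper determines that dimension in the worst case. We replace $p^Tz$ by $p^T\varphi(z)$, where $\varphi:X\to\mathbb R^n$ is arbitrary but, like the identity in [4], has to serve all outer functions $f$. Under strong Lagrange duality both $\varphi=F$ and $\varphi=G$ work. We prove that, for $k,m\ge3$, the resulting bound $\min\{k,m\}$ cannot be lowered even by one.

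The example has three variables and is very close to the setting of [4]. All its functions are convex, except that the half-space $t\ge0$ is written as $-t-\kappa t^2\le0$. If it is written as $-t\le0$, then $p\in\mathbb R^3$ suffices. The example is also convexlike in the sense of Fan [10], and all stationary points of its Lagrangians are global minimizers. Hence no extension of [4] to a class containing these systems can use couplings of this form whose dimension depends on $d$ alone.

Section 2 collects the tools. Section 3 introduces the dual problem and proves the upper bound. The lower bounds are in Section 4. Section 5 treats the max-function, systems in two variables and the problem without composition.

## 2 Notations and preliminaries

We write $\leqq$ for the componentwise order, $|\cdot|$ for the Euclidean norm, $e_j$ for the unit vectors and $v(P)$ for the optimal value of a problem $(P)$. Strong duality means that the primal and dual values agree and that the dual value is attained. A point $\bar z$ of a convex set $X$ is *stationary* for a differentiable function $\Lambda$ if $\nabla\Lambda(\bar z)^T(z-\bar z)\ge0$ for all $z\in X$. A map $H:X\to\mathbb R^q$ is *convexlike* if $H(X)+\mathbb R^q_+$ is convex.

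**Definition 2.1** An *outer function* is a convex function $f:\mathbb R^k\to\mathbb R$ such that $y\leqq y'$ implies $f(y)\le f(y')$.

**Definition 2.2** A *coupling of dimension $n$* is any map $\varphi:X\to\mathbb R^n$. The $\varphi$-conjugate of $h:X\to\mathbb R$ is
$$h^\varphi(p)=\sup_{z\in X}\{p^T\varphi(z)-h(z)\}.$$
By $V_\varphi$ we denote the linear span of the functions $1,\varphi_1,\dots,\varphi_n$.

No continuity or measurability of $\varphi$ is required. For the identity, $h^\varphi$ is the conjugate $h^*_X$ relative to $X$. We use two published results.

**Theorem 2.1** (cf. [4, Theorem 3.3]) Let $X\subseteq\mathbb R^d$ be convex, let the components of $F$ and $G$ be finite and convex on $\mathbb R^d$, and let $f$ be an outer function. Suppose that all $G_i$ are negative at some point of $\operatorname{ri}X$ and that $v=\inf\{f(F(z)):z\in X,\ G(z)\leqq0\}$ is finite. Then there are $p$, $\alpha\geqq0$ and $\beta\geqq0$ with
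$$v=-f^*(\beta)-(\beta^TF)^*(p)-(\alpha^TG)^*_X(-p)=-f^*(\beta)+\inf_X(\beta^TF+\alpha^TG).$$

**Theorem 2.2** (Warren [16]) Consider $M$ real polynomials of degree at most $D$ in $q\le M$ variables. At the points where none of them vanishes, they take at most $(4eDM/q)^q$ different sign vectors.

The following familiar observation turns conjugate inequalities into sandwich conditions.

**Proposition 2.3** Let $h_1,h_2:X\to\mathbb R$ and $c\in\mathbb R$. There is a $p$ with $h_1^\varphi(p)+h_2^\varphi(-p)\le-c$ if and only if some $\ell\in V_\varphi$ satisfies $c-h_2\le\ell\le h_1$ on $X$.

**Proof.** Given $p$, both conjugates are finite and we take $\ell=p^T\varphi-h_1^\varphi(p)$. Given $\ell=p^T\varphi+p_0$, we have $h_1^\varphi(p)\le-p_0$ and $h_2^\varphi(-p)\le p_0-c$. ∎

## 3 Duality for the composed problem with one nonconvex constraint

For an outer function $f$ and a coupling $\varphi$ consider
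$$(P_f)\qquad\inf_{z\in X,\ G(z)\leqq0}f(F(z)),$$
$$(D_f^\varphi)\qquad\sup_{p\in\mathbb R^n,\ \alpha\geqq0,\ \beta\geqq0}\big\{-f^*(\beta)-(\beta^TF)^\varphi(p)-(\alpha^TG)^\varphi(-p)\big\}.$$
The dual objective is concave. It is bounded above by the objective $-f^*(\beta)+\inf_X(\beta^TF+\alpha^TG)$ of the Lagrange dual, so weak duality holds. For $f(y)=\beta^Ty$ we write $(P_\beta)$ and $(D_\beta^\varphi)$. In this case $f^*$ is the indicator function of $\{\beta\}$, and both optimal values are positively homogeneous in $\beta$.

We call $\varphi$ *exact* if strong duality holds between $(P_f)$ and $(D_f^\varphi)$ for every outer function $f$. The primal values below are finite, and constants can be added to $f$. Exactness therefore means that, for every $f$, the following assertions are equivalent:

(i) $z\in X,\ G(z)\leqq0\Rightarrow f(F(z))\ge0$;

(ii) $f^*(\beta)+(\beta^TF)^\varphi(p)+(\alpha^TG)^\varphi(-p)\le0$ for some $p\in\mathbb R^n$, $\alpha\geqq0$, $\beta\geqq0$.

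**Definition 3.1** Let $X\subseteq\mathbb R^d$ be compact and convex with nonempty interior, and let $F,G$ be continuously differentiable near $X$. The system $(X,F,G)$ is *admissible* if the following conditions hold.

(A1) The functions $F_1,\dots,F_k,G_1,\dots,G_{m-1}$ are convex on $X$, and some $z^0\in X$ satisfies $G_i(z^0)<0$ for all $i\le m$.

(A2) $G_m=\chi\circ l$, where $l$ is affine and nonconstant, $\chi(0)=0$, and $\chi'>0$ on an interval containing $l(X)\cup\{0\}$.

(A3) For all $\alpha,\beta\geqq0$, every stationary point of $\beta^TF+\alpha^TG$ minimizes this function on $X$.

For an admissible system, $(P_f)$ minimizes a continuous convex function over a nonempty compact convex set. Condition (A3) is of the kind studied under the name invexity [11], [12].

**Lemma 3.1** Let the system be admissible and let $\bar z$ solve $(P_f)$. There are $\alpha,\beta\geqq0$ such that $\bar z$ minimizes $\beta^TF+\alpha^TG$ on $X$ and
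$$\alpha^TG(\bar z)=0,\qquad v(P_f)=\beta^TF(\bar z)-f^*(\beta).$$
In particular, strong Lagrange duality holds for every outer function.

**Proof.** Let $\tilde G$ be $G$ with $G_m$ replaced by $l$. This does not change the feasible set. Extend the convex functions from $X$ to $\mathbb R^d$ as the suprema of their tangent planes at points of $X$. Theorem 2.1 gives $\tilde\alpha,\beta\geqq0$ with
$$v(P_f)=-f^*(\beta)+\min_X(\beta^TF+\tilde\alpha^T\tilde G)\le-f^*(\beta)+\beta^TF(\bar z)+\tilde\alpha^T\tilde G(\bar z)\le f(F(\bar z)).$$
Equality holds throughout. Hence $\tilde\alpha^T\tilde G(\bar z)=0$, and $\bar z$ is stationary for $\beta^TF+\tilde\alpha^T\tilde G$.

Put $\alpha_i=\tilde\alpha_i$ for $i<m$ and $\alpha_m=\tilde\alpha_m/\chi'(0)$. If $\alpha_m>0$, then $l(\bar z)=0$. Thus $\alpha^TG$ and $\tilde\alpha^T\tilde G$ have the same value and gradient at $\bar z$, and (A3) applies. ∎

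**Theorem 3.2** If strong Lagrange duality holds for every outer function, in particular if the system is admissible, then there is an exact coupling of dimension $\min\{k,m\}$.

**Proof.** Let $(\alpha,\beta)$ solve the Lagrange dual and put $c=\inf_X(\beta^TF+\alpha^TG)$. Then $c-\alpha^TG\le\beta^TF$ on $X$. The left side belongs to $V_G$ and the right side to $V_F$. By Proposition 2.3 both $G$ and $F$ are exact couplings. ∎

## 4 Lower bounds for Farkas-type results

Throughout this section $X$ is the closed unit ball of $\mathbb R^3$, with points $z=(x,t,u)$, and $r=\min\{k,m\}$. The main result is the following.

**Theorem 4.1** Let $r\ge3$ and $0<\kappa\le10^{-3}(r-2)^{-3}$. There are $\tau_0>0$ and an admissible polynomial system $(X,F,G)$, with $(F,G)$ convexlike and $G_m=-t-\kappa t^2$, having the following property. For every coupling $\varphi$ of dimension less than $r$ there is a $\beta\geqq0$ with $\sum_j\beta_j=1$ and
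$$v(P_\beta)-v(D_\beta^\varphi)\ge\tau_0 .$$
Consequently, the least dimension of an exact coupling for this system is $\min\{k,m\}$.

The same follows in any dimension $d\ge3$, by adding variables on which the data do not depend and restricting $\varphi$ to a slice. If we give up a constant factor in the dimension, the gap can be made inverse polynomial.

**Theorem 4.2** There are absolute constants $c,C>0$ such that, whenever $r\ge12$, some admissible, convexlike polynomial system on $X$ has the following properties. All its functions have $C^2$ norm at most $C$ on $X$. For every coupling $\varphi$ of dimension at most $(r-2)/10$ there is a $\beta\geqq0$ with $\sum_j\beta_j=1$ and
$$v(P_\beta)-v(D^\varphi_\beta)\ge c\,r^{-17}.$$

The idea is to hide small oscillations under the convex term $\kappa t^2$. The nonconvex constraint cancels this term in the optimal Lagrangians. A sandwiched function must then reproduce the oscillations along a whole line of a finite grid. A parameter count shows that a space of low dimension cannot do this on all the lines.

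### The systems

Put $N=r-2$ and $R=[-3,3]\times[-1,1]$, and let $0<\kappa\le10^{-3}N^{-3}$. For a function $\psi(x,t)$ let $\|\psi\|$ be the maximum over $R$ of $|\psi|$, $|\nabla\psi|$ and the operator norm of $\nabla^2\psi$. Let $\psi_1,\dots,\psi_N$ be polynomials, to be chosen later, with
$$\|\psi_a\|\le\kappa/5. \tag{1}$$
For $a=1,\dots,N$ define
$$\theta_a=\frac a{4N},\qquad s_a=x-\theta_a(1-2t)+\psi_a(x,t),\qquad w=t+\kappa t^2,$$
$$g(s)=\frac{s^2}2-s,\qquad h_a(s)=(s+\theta_a)^2+(s+\theta_a)-\frac{s^2}2 .$$
The system is
$$\begin{aligned}
F_a&=g(s_a)+w,& F_{N+1}&=u,& F_{N+2}&=w,\\
G_a&=h_a(s_a)+w-u,\quad& G_{N+1}&=-u,\quad& G_m&=-w.
\end{aligned}\tag{2}$$
Any remaining $F_j$ are identically $0$, and any remaining $G_i$ are identically $-1$.

We have $g''=h_a''=1$. On $X$ we have $|s_a|\le3/2$, $|g'(s_a)|\le3$, $|h_a'(s_a)|\le3$ and $|G_i|\le6$. If $x=-1/2$ and $0\le t\le1/10$, then $|s_a+\theta_a+1/2|\le0.06$, so $h_a(s_a)\le-0.24$. Therefore
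$$G_a(-\tfrac12,t,u)\le-\tfrac1{10}\qquad(a\le N,\ \ 0\le t\le\tfrac1{10},\ \ u\ge0). \tag{3}$$

On $R$ we have $\partial_xs_a>0$ and $w'>0$, and $\pm s_a>2$ for $x=\pm3$. Hence the map
$$\Theta_a=(s_a,w,u)$$
is injective on $R\times\mathbb R$ and has a smooth inverse. Its image contains the convex set $[-\frac32,\frac32]\times w([-1,1])\times\mathbb R$, which contains $\Theta_a(X)$.

**Lemma 4.3** Under (1), the system (2) is admissible and $H=(F,G)$ is convexlike.

**Proof.** Condition (A2) holds with $l=-t$ and $\chi(y)=y-\kappa y^2$. By (3), all constraints are strict at $(-\frac12,\frac1{10},\frac1{10})$.

For $\xi\in\mathbb R^2$ we have $\nabla s_a^T\xi=(1+\partial_x\psi_a)\xi_1+(2\theta_a+\partial_t\psi_a)\xi_2$. This gives $|\xi_1|\le2|\nabla s_a^T\xi|+|\xi_2|$, so $|\xi|^2\le8(\nabla s_a^T\xi)^2+3\xi_2^2$. The second derivatives of $g(s_a)+w$ and $h_a(s_a)+w$ in the direction $\xi$ are therefore at least
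$$(\nabla s_a^T\xi)^2+2\kappa\xi_2^2-\tfrac35\kappa|\xi|^2\ge\big(\tfrac23-\tfrac35\big)\kappa|\xi|^2\ge0 .$$
This proves (A1).

For (A3), write the Lagrangian as
$$\Lambda=\beta^TF+\alpha^TG=\sum_{b=1}^Nq_b(s_b)+c_1w+c_2u+c_3,\qquad q_b=\beta_bg+\alpha_bh_b .$$
With $\rho_b=\beta_b+\alpha_b$ we have $q_b''=\rho_b$, and $|q_b'(s_b)|\le3\rho_b$ on $X$. Choose $a$ with $\rho_a$ maximal. Join two given points of $X$ by the curve $z(\cdot)$ in $R\times\mathbb R$ along which $\Theta_a$ is affine, and put $\nu=(\dot x^2+\dot t^2)^{1/2}$. The equations $\ddot u=\ddot w=\ddot s_a=0$ give, in turn,
$$|\ddot t|\le3\kappa\nu^2,\qquad|\ddot x|\le2\kappa\nu^2,\qquad|\ddot s_b|\le4\kappa\nu^2\quad(b\le N).$$
The second derivative of $|z|^2$ is at least $(2-18\kappa)\nu^2\ge0$, so the curve stays in $X$.

For $b\ne a$ let $S=\max\{|\dot x+2\theta_a\dot t|,\,|\dot x+2\theta_b\dot t|\}$. Then $|\dot t|\le4NS$ and $|\dot x|\le3NS$, so $\nu\le5NS$. With (1) this yields $\max\{|\dot s_a|,|\dot s_b|\}\ge\nu/(6N)$. Since $\rho_a\ge\frac1N\sum_{b\ne a}\rho_b$, we obtain
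$$\begin{aligned}
\ddot\Lambda&=\sum_b\rho_b\dot s_b^2+\sum_{b\ne a}q_b'(s_b)\ddot s_b\\
&\ge\sum_{b\ne a}\rho_b\Big(\frac{\dot s_a^2+\dot s_b^2}N-12\kappa\nu^2\Big)
\ge\Big(\frac1{36N^3}-12\kappa\Big)\nu^2\sum_{b\ne a}\rho_b .
\end{aligned}\tag{4}$$
The constant in the last bracket is positive, so $\Lambda$ is convex along the curve. If the curve starts at a stationary point, the initial derivative of $\Lambda$ is nonnegative. This proves (A3).

It remains to show that $H$ is convexlike. We deduce this from the structure of the minimizers of the Lagrangians, an idea developed systematically in [8]. Let all multipliers be positive and let the curve join two minimizers of $\Lambda$. Then $\Lambda$ is constant on it. For $N\ge2$, (4) gives $\nu=0$, and for $N=1$ its first line gives $\dot s_1=0$. In both cases all $s_b$ are constant, so $H$ is affine along the curve. Hence $H(\operatorname{argmin}_X\Lambda)$ is convex.

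Now let $y\in\operatorname{co}H(X)$ and $K>0$. Let $\bar y$ minimize $y'\mapsto\sum_j\exp(K(y'_j-y_j))$ on $\operatorname{co}H(X)$. The gradient at $\bar y$ has positive entries, and $\bar y$ minimizes the corresponding linear function on $\operatorname{co}H(X)$. By the preceding paragraph $\bar y\in H(X)$. Comparison with $y$ gives $\bar y_j\le y_j+K^{-1}\ln(k+m)$. Letting $K\to\infty$ and using compactness, we get $y\in H(X)+\mathbb R_+^{k+m}$. ∎

### The tests

By a *test* we mean vectors $\beta,\bar\alpha\geqq0$, a number $\gamma$ and a point $z^*\in\operatorname{int}X$ with the following properties. Here $J$ is the support of $\bar\alpha$ and $E=\beta^TF+\bar\alpha^TG-\gamma$.

(T1) $1\le\sum_j\beta_j\le2$, $|J|\le2$, and $E\ge0$ on $X$.

(T2) $E(z^*)=0$, $G_i(z^*)=0$ for $i\in J$, and $G_i(z^*)\le-1/(100N^2)$ for $i\notin J$.

(T3) For each $i\in J$ and each sign there is a point of $X$ at which $E=0$, $G_i=\pm1/10$, and $G_j=0$ for $j\in J\setminus\{i\}$.

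Properties (T1) and (T2) imply $v(P_\beta)=\gamma=\beta^TF(z^*)$.

Two tests have $\gamma=0$ and $E\equiv0$. The *$u$-test* is given by $\beta=e_{N+1}$, $\bar\alpha=e_{N+1}$ and $z^*=(-\frac12,\frac1{10},0)$. The *$w$-test* is given by $\beta=e_{N+2}$, $\bar\alpha=e_m$ and $z^*=(-\frac12,0,\frac1{10})$. For both, (T2) follows from (3), and (T3) follows by varying $u$ or $t$, respectively.

For $a\le N$ and $0\le\sigma\le\kappa$, the *$(a,\sigma)$-test* is given by
$$\lambda=\frac{1-\sigma}{1+2\theta_a+\sigma}\in(0,1],\qquad\beta=e_a+\lambda e_{N+1},\qquad\bar\alpha=\lambda e_a+(1+\lambda)e_m,$$
$$\gamma=g(\sigma)+\lambda h_a(\sigma),\qquad z^*=\Theta_a^{-1}(\sigma,0,h_a(\sigma)).$$
The terms containing $w$ and $u$ cancel in $E$, and $g'(\sigma)+\lambda h_a'(\sigma)=0$. Thus
$$E=\tfrac12(1+\lambda)(s_a-\sigma)^2, \tag{5}$$
and (T1) holds. For (T3) take the points
$$\Theta_a^{-1}\big(\sigma,0,h_a(\sigma)\mp\tfrac1{10}\big),\qquad\Theta_a^{-1}\big(\sigma,\mp\tfrac1{10},h_a(\sigma)\mp\tfrac1{10}\big).$$
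These points and $z^*$ have all coordinates in $[-\frac12,\frac12]$, so they lie in $\operatorname{int}X$.

To check (T2), note first that $G_{N+1}(z^*)=-h_a(\sigma)\le-1/(5N)$. Next put $y_b=s_b(z^*)+\theta_b$ for $b\le N$. Since $t=0$ at $z^*$, we have $y_a=\sigma+\theta_a$ and $|y_b-y_a|=|\psi_b-\psi_a|\le2\kappa$. For $b\ne a$ it follows that $|s_b(z^*)|\ge1/(4N)-3\kappa\ge1/(5N)$. Hence
$$G_b(z^*)=(y_b^2+y_b)-(y_a^2+y_a)+\frac{\sigma^2-s_b(z^*)^2}2\le4\kappa+\frac{\kappa^2}2-\frac1{50N^2}\le-\frac1{100N^2}.$$

**Lemma 4.4** Suppose that $v(D^\varphi_\beta)>\gamma-\tau$ for a test and some $\tau>0$. Then there is an $\ell\in V_\varphi$ with
$$0\le\beta^TF-\ell\le E+10^5N^2\tau\quad\text{on }X .$$

**Proof.** By Proposition 2.3 there are $\alpha\geqq0$ and $\ell\in V_\varphi$ with $\gamma-\tau-\alpha^TG\le\ell\le\beta^TF$. Thus
$$0\le\beta^TF-\ell\le E+(\alpha-\bar\alpha)^TG+\tau\quad\text{on }X. \tag{6}$$
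Evaluation at $z^*$ gives $A:=\sum_{i\notin J}\alpha_i\le100N^2\tau$. Evaluation at the points in (T3) gives $|\alpha_i-\bar\alpha_i|\le10(\tau+6A)$ for $i\in J$. Hence $\sum_i|\alpha_i-\bar\alpha_i|\le121A+20\tau$. Insert this in (6) and use $|G_i|\le6$. ∎

### The grid

We use a rectangular grid with many collinear points, as in Elekes' incidence construction [9]. Put $L=5N^2$, $\delta=\kappa/L$ and
$$T=\Big\{\Big(\frac{i\delta}{2N},\ \frac12+j\delta,\ 0\Big):\ i=1,\dots,NL,\ \ j=1,\dots,L\Big\}\subseteq X .$$
Then $|T|=NL^2$, and distinct points of $T$ are at distance at least $\varrho=\kappa/(10N^3)$. On $T$ the unperturbed part of $s_a$ is
$$\sigma_a(z)=x-\theta_a(1-2t)=\frac{(i+aj)\delta}{2N}.$$
It takes values in the set $\Sigma=\{i\delta/(2N):i=1,\dots,2NL\}\subseteq[0,\kappa]$.

Let $M=N|T|$. We denote by $\mathcal A_n\subseteq\mathbb R^M$ the set of arrays
$$\big(\ell_{a,\sigma_a(z)}(z)\big)_{a\le N,\ z\in T},$$
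where the functions $\ell_{a,\sigma}:T\to\mathbb R$, for $a\le N$ and $\sigma\in\Sigma$, all lie in one space spanned by $1$, $w$ and $n$ further functions. These further functions are arbitrary, so $\mathcal A_n$ does not depend on the $\psi_a$. Distances in $\mathbb R^M$ are taken in the maximum norm. Part (b) of the next lemma follows the counting method used for sign rank in [1].

**Lemma 4.5**

(a) Some $\omega\in[-1,1]^M$ has positive distance from $\mathcal A_{N-1}$.

(b) If $1\le n\le N/10$, then some $\omega\in\{-1,1\}^M$ has distance at least $1$ from $\mathcal A_n$.

**Proof.** Take as variables the values of the $n$ further functions on $T$ and the $n+2$ coefficients of each $\ell_{a,\sigma}$. Then $\mathcal A_n$ is the image of a polynomial map of degree at most two in
$$q=n|T|+2N^2L(n+2)=|T|\Big(n+\frac{2(n+2)}{5N}\Big)$$
variables.

For $n=N-1$ we have $q<M$. The $M$ coordinate polynomials are then algebraically dependent, so $\mathcal A_{N-1}$ lies in the zero set of a nonzero polynomial. That set is closed and has empty interior, which proves (a).

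In case (b) we have $N\ge10$ and $q\le1.12\,n|T|\le M/8$. The expression $(8eM/q)^q$ increases with $q$ in this range. By Theorem 2.2, at most $(64e)^{M/8}<2^M$ vectors in $\{-1,1\}^M$ occur as sign vectors of points of $\mathcal A_n$. Take for $\omega$ one that does not occur. ∎

Given $\omega\in[-1,1]^M$, there are polynomials $\Psi_a(x,t)$ with $\Psi_a(z)=\omega_{a,z}$ on $T$ and $\|\Psi_a\|\le C_0\varrho^{-2}$, where $C_0\ge1$ is absolute. To obtain them, first interpolate by disjoint smooth bumps of radius $\varrho/3$. Then approximate by polynomials in $C^2(R)$, and remove the arbitrarily small errors on $T$ with fixed interpolation polynomials. We set
$$\psi_a=\eta\Psi_a,\qquad0<\eta\le\eta_0:=\frac{\kappa\varrho^2}{5C_0},$$
so that (1) holds.

Suppose that Lemma 4.4 applies to the $(a,\sigma)$-test and yields $\ell_{a,\sigma}$. If $z\in T$ and $\sigma_a(z)=\sigma$, then $s_a(z)=\sigma+\eta\omega_{a,z}$ and $u=0$. Hence $E(z)\le\eta^2$ by (5), and
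$$\beta^TF(z)=g(\sigma)+w(z)-(1-\sigma)\eta\omega_{a,z}+\tfrac12\eta^2\omega_{a,z}^2 .$$
Since $1-\sigma\ge1/2$, we conclude that
$$\left|\frac{g(\sigma)+w(z)-\ell_{a,\sigma}(z)}{(1-\sigma)\eta}-\omega_{a,z}\right|\le2\eta+\frac{2\cdot10^5N^2\tau}\eta\qquad(z\in T,\ \sigma_a(z)=\sigma). \tag{7}$$

**Proof of Theorem 4.1.** Take $\omega$ from Lemma 4.5(a), fix the $\Psi_a$, and put $\tau=\eta^2$. The implied constants below may depend on $N$ and $\kappa$, but not on $\eta$ or $\varphi$. Suppose that a coupling $\varphi$ of dimension less than $r$ satisfies $v(D_\beta^\varphi)>\gamma-\tau$ for the $u$-test, the $w$-test and all $(a,\sigma)$-tests with $\sigma\in\Sigma$.

Lemma 4.4 gives functions $\ell_u,\ell_w,\ell_{a,\sigma}\in V_\varphi$ which satisfy, uniformly on $X$,
$$\ell_u=u+O(\eta^2),\qquad\ell_w=w+O(\eta^2),\qquad\ell_{a,\sigma}=O(1).$$
Restrict all functions to $T^+=T\cup\{(0,0,\frac12)\}$, where $1,w,u$ are linearly independent. Fix linear functionals $\pi_1,\pi_w,\pi_u$ on $\mathbb R^{T^+}$ biorthogonal to these three functions, and define the linear operator
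$$B\ell=\ell+\pi_w(\ell)(\ell_w-w)+\pi_u(\ell)(\ell_u-u).$$
Then $B1=1$, $Bw=\ell_w$ and $Bu=\ell_u$. For small $\eta$ the operator $B$ is invertible, with $B^{-1}=I+O(\eta^2)$.

The space $W=B^{-1}(V_\varphi|_{T^+})$ contains $1,w,u$ and has dimension at most $r=N+2$. Since $u$ vanishes on $T$, the restriction of $W$ to $T$ is spanned by $1$, $w$ and $N-1$ further functions. The space $W$ contains
$$\hat\ell_{a,\sigma}=\frac{g(\sigma)+w-B^{-1}\ell_{a,\sigma}}{(1-\sigma)\eta}.$$
As $B^{-1}\ell_{a,\sigma}=\ell_{a,\sigma}+O(\eta^2)$, estimate (7) gives $\hat\ell_{a,\sigma_a(z)}(z)=\omega_{a,z}+O(\eta)$ for all $a$ and all $z\in T$. So the distance from $\omega$ to $\mathcal A_{N-1}$ is $O(\eta)$. This is impossible once $\eta$ is below a threshold independent of $\varphi$.

Fix such an $\eta$. Every coupling of dimension less than $r$ then leaves a gap of at least $\eta^2$ in one of the tests. After normalizing $\beta$ we may take $\tau_0=\eta^2/2$. Lemma 4.3 and Theorem 3.2 give the remaining assertions. ∎

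**Proof of Theorem 4.2.** Let $n=\lfloor N/10\rfloor$ and $\kappa=10^{-3}N^{-3}$, and take $\omega$ from Lemma 4.5(b). Put $\eta=\eta_0$, which is an absolute constant times $N^{-15}$ and is less than $1/8$. Put $\tau=\eta/(8\cdot10^5N^2)$. The right side of (7) is then at most $1/2$.

Suppose that a coupling $\varphi$ of dimension at most $n$ has gap less than $\tau$ in all $(a,\sigma)$-tests. The quotients in (7) lie in the span of $1$, $w$ and the components of $\varphi$. They form an array in $\mathcal A_n$ within distance $1/2$ of $\omega$, a contradiction. Hence some normalized $\beta$ has gap at least $\tau/2\ge c\,r^{-17}$. The bound on the $C^2$ norms follows from (1) and (2), and the other properties follow from Lemma 4.3. ∎

## 5 Special cases

### 5.1 The max-function

The outer function considered in [4, Section 5.1] is the maximum. Its translates $f(y)=\max_j(y_j-b_j)$ have $f^*(\beta)=\beta^Tb$ on the unit simplex and $f^*=+\infty$ elsewhere. They already force the full dimension.

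**Theorem 5.1** Take the system constructed for Theorem 4.1 and a coupling $\varphi$ of dimension less than $\min\{k,m\}$. There is a $b\in\mathbb R^k$ such that, for $f(y)=\max_j(y_j-b_j)$, assertion (i) holds and assertion (ii) fails.

**Proof.** Among the tests used in the proof of Theorem 4.1, choose one in which $\varphi$ leaves a gap. Put $b_j=F_j(z^*)$ if $\beta_j>0$, and $b_j=F_j(z^*)+1$ otherwise. Since $\beta^T(F-b)\ge0$ on the feasible set, (i) holds.

Suppose that $(p,\alpha,\beta')$ satisfies (ii). Then $\beta'$ lies in the unit simplex and
$$\beta'^T(F-b)+\alpha^TG\ge0\quad\text{on }X.$$
At $z^*$ every term is nonpositive. Hence the support of $\beta'$ lies in that of $\beta$, the support of $\alpha$ lies in $J$, and the gradient of the left side vanishes at $z^*$.

For the $u$-test and the $w$-test this gives $\beta'=\beta$. For an $(a,\sigma)$-test, the independence of $\nabla s_a,\nabla w,\nabla u$ gives $\beta'_{N+1}=\alpha_a=\lambda\beta'_a$. In all cases $\beta'$ is a positive multiple of $\beta$. But (ii) says that $v(D^\varphi_{\beta'})\ge\beta'^Tb=v(P_{\beta'})$, contrary to the choice of the test. ∎

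### 5.2 Systems in two variables

Three variables are necessary for unbounded growth within the class of admissible systems. The proof obtains an invexity kernel from a linear theorem of the alternative, a standard device (cf. [11], [12]).

**Theorem 5.2** Every admissible system with $d\le2$ has an exact coupling of dimension at most $7$.

**Proof.** Let $H=(F,G)$ and $\bar z\in X$. The closed cone $K$ generated by $X-\bar z$ is polyhedral, because $d\le2$. So the cone $Q=H'(\bar z)K+\mathbb R_+^{k+m}$ is closed. Its dual cone consists of the multipliers for which $\bar z$ is stationary. By (A3) and the bipolar theorem, $H(z)-H(\bar z)\in Q$ for all $z\in X$. Hence there is a map $\xi_{\bar z}:X\to K$ with
$$H(z)\geqq H(\bar z)+H'(\bar z)\xi_{\bar z}(z)\qquad(z\in X). \tag{8}$$

The set $I$ of feasible points with $l=0$ is empty, a point or a compact segment. Let $\varphi$ consist of the coordinates of $z$, the function $G_m$, and the maps $\xi_{\bar z}$ for the at most two extreme points $\bar z$ of $I$. Its dimension is at most $7$.

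For an outer function take $\bar z,\alpha,\beta$ as in Lemma 3.1. By Proposition 2.3 it suffices to find $\alpha'\geqq0$ and $\ell\in V_\varphi$ with
$$\beta^TF(\bar z)-\alpha'^TG\le\ell\le\beta^TF\quad\text{on }X. \tag{9}$$

If $\bar z$ is an extreme point of $I$, take $\alpha'=\alpha$ and $\ell=\beta^TF(\bar z)+\nabla(\beta^TF)(\bar z)^T\xi_{\bar z}$. Then (9) follows from (8), stationarity and $\alpha^TG(\bar z)=0$.

If $\bar z\notin I$, then $\alpha_m=0$. Only convex functions are involved, and the same argument works with $z-\bar z$ in place of $\xi_{\bar z}(z)$.

Finally, let $\bar z$ lie strictly between the endpoints of $I$. Every active $G_i$ with $i<m$ attains its maximum over $I$ at $\bar z$, so $\nabla G_i(\bar z)$ is a multiple of $\nabla l$. The multiple is positive, because both gradients have negative inner product with $z^0-\bar z$. We can therefore replace $\alpha$ by a vector $\alpha'\geqq0$ supported on $\{m\}$ without changing the gradient of the Lagrangian at $\bar z$. By (A3), the function $\ell=\beta^TF(\bar z)-\alpha_m'G_m$ satisfies (9). ∎

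### 5.3 The ordinary optimization problem

For an admissible system with $k=1$, Theorem 3.2 gives an exact coupling of dimension one, whatever the number of constraints. If a single outer function is fixed in advance, the coupling $\beta^TF$, with $\beta$ from Lemma 3.1, gives strong duality for that function. The growth in Theorem 4.1 is thus caused by the composition: one space must separate the constraints from all the objectives that can be formed from the inner functions.

## 6 Conclusions

For convex data, the certificate of [4] links $k$ inner functions and $m$ constraints through $d$ numbers. For admissible systems, which have at most one nonconvex constraint function, the worst-case number is at most $7$ when $d\le2$. It is exactly $\min\{k,m\}$ when $d\ge3$ and $k,m\ge3$. The lower bound concerns the given constraint functions and couplings that are linear in $p$ and independent of $f$. It needs no regularity of $\varphi$, and it gives a positive duality gap. We do not claim that the constant $7$ or the exponent $17$ is optimal.

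## References

[1] N. Alon, P. Frankl, V. Rödl, Geometrical realization of set systems and probabilistic communication complexity, *Proc. 26th FOCS* (1985), 277–280.

[2] E. Bednarczuk, T. H. Tran, Duality for composite optimization problem within the framework of abstract convexity, arXiv:2209.02177.

[3] R. I. Boţ, S.-M. Grad, G. Wanka, Almost convex functions: conjugacy and duality, in *Generalized Convexity and Related Topics*, Springer, 2007.

[4] R. I. Boţ, I. B. Hodrea, G. Wanka, Farkas-type results for inequality systems with composed convex functions via conjugate duality, *J. Math. Anal. Appl.* 322 (2006), 316–328.

[5] R. I. Boţ, G. Kassay, G. Wanka, Strong duality for generalized convex optimization problems, *J. Optim. Theory Appl.* 127 (2005), 45–70.

[6] R. I. Boţ, G. Wanka, Farkas-type results with conjugate functions, *SIAM J. Optim.* 15 (2005), 540–554.

[7] J. V. Burke, T. Hoheisel, Q. V. Nguyen, A study of convex convex-composite functions via infimal convolution with applications, arXiv:1907.08318.

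[8] V. Chandrasekaran, T. Duff, J. I. Rodriguez, K. Shu, Lagrangian dual sections: a topological perspective on hidden convexity, arXiv:2510.06112.

[9] G. Elekes, Sums versus products in number theory, algebra and Erdős geometry, in *Paul Erdős and His Mathematics II*, Bolyai Soc. Math. Stud. 11, 2002.

[10] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. USA* 39 (1953), 42–47.

[11] M. A. Hanson, On sufficiency of the Kuhn-Tucker conditions, *J. Math. Anal. Appl.* 80 (1981), 545–550.

[12] D. H. Martin, The essence of invexity, *J. Optim. Theory Appl.* 47 (1985), 65–76.

[13] A. Rubinov, *Abstract Convexity and Global Optimization*, Kluwer, 2000.

[14] J. P. Vielma, Convex analysis for composite functions without K-convexity, arXiv:2601.10843.

[15] G. Wanka, R. I. Boţ, On the relations between different dual problems in convex mathematical programming, in *Operations Research Proceedings 2001*, Springer, 2002.

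[16] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* 133 (1968), 167–178.
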